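# Small Gradients in Nonconvex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for trust-region and cubic-regularized quadratics stop when the gradient is small. We determine how quickly this can happen when the matrix $A$ is indefinite. From any point with optimality gap $\Delta$, $O(t)$ products with $A$ yield a point with no larger objective and with gradient norm $O(\sqrt{\|A\|\Delta}/t)$. This is the optimal rate for convex functions. The guarantee is deterministic, contains no logarithm, and holds in the hard case. The usual Krylov subspace minimizers do not attain it: their worst-case rate is $1/\sqrt t$. As a result, cubic-regularized Newton with the usual Lanczos solver can need order $\epsilon^{-2}$ Hessian-vector products to find an $\epsilon$-stationary point. Returning a different point of the Krylov subspace, under the same stopping test, lowers the count to $O(\epsilon^{-7/4})$.

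## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric with $\|A\|\le\beta$, let $b\in\mathbb R^d$, and set
$$q(x)=\tfrac12x^TAx+b^Tx .$$
For $R,\rho>0$, trust-region and cubic-regularized Newton methods compute their steps from the problems
$$\text{minimize } q(x)\ \text{ subject to } \|x\|\le R \tag{P.tr}$$
and
$$\text{minimize } q(x)+\tfrac\rho3\|x\|^3 . \tag{P.cu}$$
We write $f$ for either objective, with $f=+\infty$ outside the ball in (P.tr). In high dimension the standard solver [4, 7] spends $t$ matrix-vector products to compute
$$x_t\in\operatorname*{argmin}_{x\in\mathcal K_t}f(x),\qquad \mathcal K_t=\operatorname{span}\{b,Ab,\dots,A^{t-1}b\}.$$

Carmon and Duchi [2] show that $f(x_t)-\min f$ decays like $t^{-2}\log^2(2/\alpha)$. Here $\alpha=|v_{\min}^Tb|/\|b\|$, and $v_{\min}$ is a unit eigenvector for the least eigenvalue $\lambda_{\min}$ of $A$. The bound says nothing in the hard case, where $\alpha=0$.

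A solver cannot observe its optimality gap. It stops according to
$$G(x)=\operatorname{dist}(0,\partial f(x)),$$
which is the gradient norm for (P.cu) and the KKT residual for (P.tr). We therefore ask: *how small a gradient can the Krylov subspace offer without giving up objective value, and is $x_t$ the right point to take from it?*

### 1.1 Outline of methods and our contribution

**The convex rate without convexity.** We construct $\hat x_t\in\mathcal K_t$ with
$$f(\hat x_t)\le f(x_{\lfloor t/2\rfloor})\qquad\text{and}\qquad G(\hat x_t)\le O(1)\,\frac{\sqrt{\beta\,[f(x_{\lfloor t/2\rfloor})-f(x_t)]}}{t}.$$
The constant is numerical, so it does not depend on $d$, $\alpha$, $\lambda_{\min}$, $b$, $R$ or $\rho$. Computing $\hat x_t$ takes no products beyond those spent on $x_t$. The result follows from a guarantee for an arbitrary starting point (Theorem 3.1).

**Limits of Krylov minimizers.** No deterministic method improves this rate, and the iterates $x_t$ miss it by a factor $\sqrt t$. For (P.tr), reaching $G\le\varepsilon$ has deterministic complexity $\Theta(\beta R/\varepsilon)$. The iterates $x_t$ need $\Theta(\beta^2R^2/\varepsilon^2)$ products in the worst case.

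**Cubic-regularized Newton steps.** The loss can recur at every outer iteration. With a sufficiently strict constant in the usual stopping test, the standard solver makes $\Theta(\epsilon^{-2})$ Hessian-vector products in the worst case, the same order as gradient descent. Testing $\hat x_t$ in place of $x_t$ gives $O(\epsilon^{-7/4})$.

### 1.2 Prior work

Stopping tests on the model gradient underlie the complexity theory of inexact second-order methods [1, 4, 5]. Carmon and Duchi note that [4] leaves open how to meet its conditions scalably, and they use different conditions. Gould and Simoncini [8] and Jia and Wang [9] prove linear convergence of $G(x_t)$, at a rate that degenerates near the hard case. Jiang, Mokhtari and Patitucci [10] reach $G\le\varepsilon$ for (P.tr) in $\tilde O(\varepsilon^{-1/2})$ products, using randomization and a factor that grows with $d$. The deterministic bounds we know that are free of both dimension and conditioning come from general-purpose methods. They are $\varepsilon^{-2}$ for projected gradient descent and $\varepsilon^{-7/4}$ for unconstrained functions with Lipschitz Hessian [14].

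For convex functions, Kim and Fessler [11] attain the rate $\sqrt{\beta\Delta}/t$, and Lee, Park and Ryu [13] extend it to composite problems. The rate is optimal already for convex quadratics [3, 15].

The closest nonconvex result is due to Kuczyński [12]. He shows that a Krylov subspace of order $t$ contains an approximate eigenpair with residual $O(\|A\|/t)$, that this is sharp, and that Ritz vectors can be much worse. The idea of separating small residual from extremal value is his. We must also handle the linear term and the unknown multiplier, make the residual scale with the optimality gap, and keep the objective from increasing.

Our proofs borrow three standard devices: localization in the style of the IMS formula [6], a discrete Rellich identity, and the resisting oracle [15]. The boundary term in our hard instance resembles that of [3].

### 1.3 Paper organization

Section 2 fixes notation. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 the application to Newton's method. Section 6 discusses the results. The longer proofs are in the appendices.

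## 2 Preliminaries and solution structure

**Notation.** We write $f_\star=\min f$, $f_t=f(x_t)$, $x_0=0$ and $\|x\|_M^2=x^TMx$. The symbols $O(1)$ and $\Omega(1)$ denote positive numerical constants. Arithmetic is exact.

### 2.1 Characterization of solutions

For $\lambda\ge0$, let $R(\lambda)=R$ for (P.tr) and $R(\lambda)=\lambda/\rho$ for (P.cu). Define
$$\mathcal L_\lambda(x)=q(x)+\frac12\int_0^\lambda\big(\|x\|^2-R(u)^2\big)\,du,\qquad\text{so that}\qquad f(x)=\sup_{\lambda\ge0}\mathcal L_\lambda(x).$$
Call $\lambda$ a *multiplier* of $x$ if $\|x\|=R(\lambda)$, or if $\lambda=0$ and $\|x\|\le R(0)$. In that case $f(x)=\mathcal L_\lambda(x)$. The residual $G(x)$ is the least value of $\|\nabla\mathcal L_\lambda(x)\|=\|(A+\lambda I)x+b\|$ over the multipliers of $x$.

A global minimizer $x_\star$ has a multiplier $\lambda_\star$ for which $A_\star=A+\lambda_\star I\succeq0$ and $A_\star x_\star+b=0$ [2, Proposition 2.1]. Hence, for every $x$ and $\lambda\ge0$,
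$$\mathcal L_\lambda(x)=f_\star+\frac12\|x-x_\star\|_{A_\star}^2+\frac12\int_\lambda^{\lambda_\star}\big(R(u)^2-\|x\|^2\big)\,du. \tag{1}$$
Taking $\lambda=\lambda_\star$ gives
$$\|x-x_\star\|_{A_\star}^2\le2\,(f(x)-f_\star). \tag{2}$$

### 2.2 Restriction to subspaces

If a subspace $V$ contains $b$, restricting $f$ to $V$ gives a problem of the same form, whose matrix is the compression of $A$ to $V$. When both $x$ and $Ax$ lie in $V$, the two problems assign the same value to $G(x)$.

## 3 Making the gradient small

### 3.1 A guarantee from any starting point

For a point $\bar x$, let $V_k=\operatorname{span}\{b,\dots,A^{k-1}b,\ \bar x,\dots,A^k\bar x\}$. Then $AV_k\subseteq V_{k+1}$.

**Theorem 3.1.** *Consider either problem, and let $\Delta=f(\bar x)-f_\star<\infty$. For every $t\ge3$ there is a point $\hat x\in V_t$, computable with $O(t)$ matrix-vector products, such that*
$$f(\hat x)\le f(\bar x)\qquad\text{and}\qquad G(\hat x)\le O(1)\,\frac{\sqrt{\beta\Delta}}{t}.$$

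The proof is in Appendix A and has two ingredients. The first handles every multiplier for which the Lagrangian is convex on a small subspace.

**Lemma 3.1.** *Let $m\ge1$ and $\tau=m^2/(8\beta)$, and let $\omega$ be the minimum of $v^TAv$ over unit vectors $v\in V_{m+2}$. There is a continuous path $\lambda\mapsto y_\lambda\in V_{m+1}$, with $y_\lambda\to0$ as $\lambda\to\infty$, such that*
$$\mathcal L_\lambda(y_\lambda)+\frac\tau2\|\nabla\mathcal L_\lambda(y_\lambda)\|^2\le f(\bar x)\qquad\text{for all }\lambda\ge\max\{0,-\omega\}.$$

If $\|y_\lambda\|=R(\lambda)$ somewhere in this range, that point proves the theorem. Otherwise we must move out to the sphere without spoiling the gradient, which calls for an approximate eigenvector. The eigenvector $v_{\min}$ may be out of reach. The second ingredient supplies a substitute, possibly from the interior of the spectrum.

**Lemma 3.2.** *Let $0\preceq M\preceq LI$, let $v$ be a unit vector, and let $m\ge1$. There is a unit vector $w\in\operatorname{span}\{v,\dots,M^{m-1}v\}$ with*
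$$w^TMw\le v^TMv\qquad\text{and}\qquad\|Mw-(w^TMw)w\|^2\le2^{11}\,\frac{L\,v^TMv}{m^2}.$$

We then take $\hat x=y_\lambda+\xi w$. The remaining work is to show that the step $\xi$ is short whenever the residual bound for $w$ is weak. Identity (1) provides this tradeoff.

### 3.2 Convergence guarantees in the Krylov subspace

**Corollary 3.2.** *Let $t\ge8$, $s=\lfloor t/2\rfloor$ and $\gamma=\max\{0,-\lambda_{\min}\}$. From $t$ Lanczos steps one can compute $\hat x_t\in\mathcal K_{t-1}$ with*
$$f(\hat x_t)\le f_s\qquad\text{and}\qquad G(\hat x_t)\le O(1)\,\frac{\sqrt{\beta(f_s-f_t)}}{t}. \tag{3}$$
*In particular,*
$$G(\hat x_t)\le O(1)\,\frac{\beta\|x_\star\|}{t^2}\left[1+\min\Big\{t\sqrt{\gamma/\beta},\ \log\frac1\alpha\Big\}\right]. \tag{4}$$

*Proof.* Apply Theorem 3.1 to the restriction of $f$ to $\mathcal K_t$, with $\bar x=x_s$ and with $t-s-1\ge3$ in place of $t$. The output lies in $\mathcal K_{t-1}$, so Section 2.2 gives (3).

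For (4) we use two results of [2]. By its Theorem 4.1 and Corollary 4.2,
$$f_s-f_\star\le\frac{2\beta\|x_\star\|^2}{(s-\frac12)^2}\Big[4+\frac18\log^2\frac4{\alpha^2}\Big].$$
Its Lemma D.3 concerns $M\succeq0$ and a ball of radius $r$ about the origin. It gives a point of the ball in $\operatorname{span}\{b,\dots,M^{s-1}b\}$ that minimizes $\frac12x^TMx+b^Tx$ over the ball to within $4\|M\|r^2/(s+1)^2$. Take $M=A+\gamma I$ and $r=\|x_\star\|$. For every $s\ge1$ this yields
$$f_s-f_\star\le\big(8\beta/s^2+\gamma/2\big)\|x_\star\|^2. \tag{5}$$
Substituting the two bounds into (3) proves (4). ∎

Thus $\hat x_t$ keeps every objective guarantee known for $x_{\lfloor t/2\rfloor}$. Its gradient decays like $t^{-2}\log(2/\alpha)$, and like $1/t$ even when $\alpha=0$.

## 4 Limits of Krylov subspace solutions

The minimizers $x_k$ satisfy the bound familiar from gradient descent.

**Proposition 4.1.** *For $k\ge1$ we have $G(x_k)^2\le16\beta(f_{k-1}-f_{k+1})$. Consequently $\sum_{k=1}^{t-1}G(x_k)^2\le32\beta|f_t|$.*

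*Proof.* Let $\lambda_k$ be the optimal multiplier of the problem restricted to $\mathcal K_k$. The vector $\nabla\mathcal L_{\lambda_k}(x_k)$ lies in $\mathcal K_{k+1}$ and is orthogonal to $\mathcal K_k$. Being orthogonal to $x_k$, it has norm exactly $G(x_k)$. If it is nonzero, let $e$ be its unit direction.

Let $M$ be the compression of $A+\min\{\beta,\lambda_{k+1}\}I$ to $\mathcal K_{k+1}$, so that $0\preceq M\preceq2\beta I$. Since $e\perp\mathcal K_k$ and $Ax_{k-1}\in\mathcal K_k$,
$$G(x_k)=e^TAx_k=e^TM(x_k-x_{k-1})\le\sqrt{2\beta}\,\|x_k-x_{k-1}\|_M .$$
By (2) on $\mathcal K_{k+1}$, both $x_k$ and $x_{k-1}$ are within $\sqrt{2(f_{k-1}-f_{k+1})}$ of $x_{k+1}$ in this seminorm. ∎

One family of instances shows that Proposition 4.1 and Theorem 3.1 are both sharp.

**Theorem 4.1.** *Let $\beta,R>0$ and $0<\gamma\le\beta/200$, and let $N\ge\sqrt{\beta/\gamma}$ be an integer. Problem (P.tr) with radius $R$, and problem (P.cu) with $\rho=\gamma/(2R)$, each have an instance in $\mathbb R^N$ with $-\gamma I\preceq A\preceq\beta I$, $\|x_\star\|\le3R$ and $|f_\star|\le O(1)\gamma R^2$, for which:*

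1. *$G(x_k)\ge\Omega(1)\,R\sqrt{\beta\gamma/N}$ for every $k<N$;*
2. *$G(x)\ge\Omega(1)\,R\sqrt{\beta\gamma}/N$ for every feasible $x\in\mathcal K_{N-1}$.*

*For any deterministic method that makes at most $(N-3)/2$ matrix-vector products, the second bound holds for its output on some rotation of the instance.*

Take $\gamma=\beta/200$ and compare with (4), (5) and Proposition 4.1. This gives the complexities $\Theta(\beta R/\varepsilon)$ and $\Theta(\beta^2R^2/\varepsilon^2)$ announced above, for $\varepsilon/(\beta R)$ below a numerical constant.

The instance is a path Laplacian with a linear potential. Fix $0<\eta\le1/100$ and $N\ge\eta^{-1/2}$, and put $\delta=\eta/N$ and $h=2\sqrt\eta$. With the convention $z_{N+1}=0$, define symmetric matrices $P$ and $T$ by
$$z^TPz=hz_1^2+\sum_{n=1}^N(z_{n+1}-z_n)^2,\qquad T=P-\operatorname{diag}\big(\eta+(n-1)\delta\big)_{n=1}^N .$$
Then $0\preceq P\preceq4I$ and $-2\eta I\preceq T\preceq4I$. Informally, each new coordinate offers slightly lower curvature than the last. The minimizer therefore keeps its mass near the newest coordinate, and that mass is what creates the residual.

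**Lemma 4.1.** *Let $B>0$, $\mu\ge0$, $z\in\mathbb R^N$ and $r=(T+\mu I)z-Be_1$. Assume that $\mu\le\eta/2$ or $\|z\|^2\ge25B^2/\delta$.*

1. *Suppose that, for some $0\le k\le N$, we have $z_n=0$ for $n>k$ and $r_n=0$ for $n\le k$. Then $\mu\le3\eta$. If $k<N$, then also $\|r\|\ge B/5$.*
2. *If $z_N=0$, then $\|r\|\ge B/(100\sqrt N)$.*

Appendix B proves the lemma and the theorem.

## 5 A Hessian-free cubic-regularized Newton method

We seek a point with $\|\nabla g(y)\|\le\epsilon$ for a function $g$ of the following kind.

**Assumption A.** The Hessian of $g$ is $\rho$-Lipschitz, $\|\nabla^2g\|\le\beta$ everywhere, and $g(y_0)-\inf g\le\Delta$.

While $\|\nabla g(y_j)\|>\epsilon$, the method forms (P.cu) with $A=\nabla^2g(y_j)$ and $b=\nabla g(y_j)$. It sets $y_{j+1}=y_j+s_j$, where $s_j$ passes the test
$$f(s)\le0\qquad\text{and}\qquad\|\nabla f(s)\|\le\max\{\theta\rho\|s\|^2,\ \epsilon/2\} \tag{6}$$
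for a fixed $\theta\in[0,1]$. This is the test of [1], relaxed so that it never asks for accuracy beyond $\epsilon/2$. We compare two inner solvers.

- The *standard solver* returns the first of $x_1,x_2,\dots$ that passes (6).
- The *modified solver* returns the first of $\hat x_8,\hat x_{16},\hat x_{32},\dots$ that passes (6).

**Theorem 5.1.** *There is a numerical constant $c>0$ such that the following holds whenever $\epsilon\le c\min\{\beta^2/\rho,\ \rho^{1/3}\Delta^{2/3}\}$.*

1. *Under Assumption A, the method stops after $O(1)\sqrt\rho\,\Delta\,\epsilon^{-3/2}$ steps with either solver. The number of Hessian-vector products is at most*
$$O(1)\,\frac{\beta^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\ \ \text{(modified solver)},\qquad O(1)\,\frac{\beta\Delta}{\epsilon^2}\ \ \text{(standard solver)}.$$
2. *If $\theta\le c$, some $g$ satisfying Assumption A forces the standard solver to make $\Omega(1)\,\beta\Delta/\epsilon^2$ Hessian-vector products.*

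*Proof of part 1.* Let $D_j=-f(s_j)\ge0$ be the model decrease at step $j$, and let $K$ be the number of steps. The usual Taylor estimates [16] and (6) give
$$g(y_j)-g(y_{j+1})\ge D_j+\tfrac\rho6\|s_j\|^3,\qquad\|\nabla g(y_{j+1})\|\le\tfrac\epsilon2+\tfrac52\rho\|s_j\|^2 .$$
Every step but the last therefore has $\|s_j\|^2\ge\epsilon/(5\rho)$. This gives the bound on $K$, and also $\sum_jD_j\le\Delta$.

Suppose the modified solver returns $\hat x_t$ with $t\ge16$. Then $\hat x_{t/2}$ failed the test. Apply the gradient bound in (3) to $\hat x_{t/2}$ and the objective bound in (3) to $\hat x_t$:
$$\epsilon/2\le O(1)\sqrt{\beta|f_{t/2}|}\,/t\le O(1)\sqrt{\beta D_j}\,/t .$$
Step $j$ thus costs at most $8+O(1)\sqrt{\beta D_j}/\epsilon$ products. By Cauchy–Schwarz, the total is at most
$$8K+O(1)\sqrt{K\cdot\beta\Delta/\epsilon^2}. \tag{7}$$

If the standard solver returns $x_t$, Proposition 4.1 gives $(t-1)\epsilon^2/4\le32\beta D_j$. Its total is at most $K+128\beta\Delta/\epsilon^2$. In both totals, the condition $\rho\epsilon\le\beta^2$ lets the stated bound absorb the term linear in $K$. ∎

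Part 2 is proved in Appendix C. Formula (7) explains the exponent $7/4$: it is the geometric mean of the Newton count $\epsilon^{-3/2}$ and the gradient descent count $\epsilon^{-2}$.

The rate $\epsilon^{-7/4}$ without logarithms is already known for restarted accelerated gradient descent [14], and it is optimal for deterministic gradient methods [17]. What Theorem 5.1 adds is that the usual stopping test is compatible with this rate while the usual Krylov iterate is not.

## 6 Discussion

### 6.1 Comparison to convex optimization

For the objective value, nonconvexity costs a factor $\log(1/\alpha)$ in the iteration count, and the hard case requires randomization [2]. For the gradient, measured against the optimality gap, it costs only a constant. Measured against $\|x_\star\|$, it adds $\sqrt{\beta\gamma}\,\|x_\star\|/t$ to the convex rate $\beta\|x_\star\|/t^2$. Theorem 4.1 shows that deterministic methods cannot avoid this term.

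### 6.2 Limitations

The point $\hat x_t$ may lie near a saddle of $f$. Accordingly, Theorem 5.1 concerns first-order stationarity, whereas the randomized method of [2] also controls the Hessian. Our lower bounds do not cover randomized methods, and we do not prove that the term $\log(1/\alpha)$ in (4) is sharp. The constants are large and we have not tried to optimize them.

## A Proof of Theorem 3.1

If $b=\bar x=0$, take $\hat x=0$. Otherwise let $m=\lfloor(t-1)/2\rfloor$, and take $\tau$, $\omega$ and $y_\lambda$ from Lemma 3.1. Write $\lambda_0=\max\{0,-\omega\}$ and $r_\lambda=\nabla\mathcal L_\lambda(y_\lambda)$. We find $\hat x\in V_{2m+1}$ with $f(\hat x)\le f(\bar x)$ and $G(\hat x)\le273\sqrt{\Delta/\tau}$.

**The path reaches a multiplier.** Suppose some $\lambda\ge\lambda_0$ is a multiplier of $y_\lambda$. Lemma 3.1 then reads $f(y_\lambda)+\frac\tau2\|r_\lambda\|^2\le f(\bar x)$. So $\hat x=y_\lambda$ works, with $G(\hat x)^2\le2\Delta/\tau$.

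**The path stays inside.** Suppose there is no such $\lambda$. Since $y_\lambda\to0$, continuity gives $\|y_\lambda\|<R(\lambda)$ for all $\lambda\ge\lambda_0$. Also $\lambda_0=-\omega>0$, since otherwise $0$ would be a multiplier of $y_0$.

Put $\nu=\lambda_\star-\lambda_0$, and note that $\nu\ge\omega-\lambda_{\min}\ge0$. For $\lambda\in[\lambda_0,\lambda_\star]$, Lemma 3.1 and (1) give
$$\|y_\lambda-x_\star\|_{A_\star}^2+\int_\lambda^{\lambda_\star}\big(R(u)^2-\|y_\lambda\|^2\big)du+\tau\|r_\lambda\|^2\le2\Delta, \tag{8}$$
and all three terms are nonnegative.

Apply Lemma 3.2 with $M=A-\lambda_{\min}I$, $L=2\beta$, and a unit vector $v\in V_{m+2}$ attaining $\omega$. We obtain a unit vector $w\in V_{2m+1}$ with
$$\lambda_1:=-w^TAw\in[\lambda_0,\lambda_\star],\qquad\|(A+\lambda_1I)w\|^2\le512\,\nu/\tau .$$

Let $\lambda$ be either $\lambda_0$ or $\lambda_1$. The equation $\|y_\lambda+\xi w\|=R(\lambda)$ has a root of each sign. Choose one with $\xi w^Tr_\lambda\le0$, and set $\hat x=y_\lambda+\xi w$. Then $\lambda$ is a multiplier of $\hat x$, and
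$$f(\hat x)=\mathcal L_\lambda(y_\lambda)+\xi w^Tr_\lambda-\tfrac12(\lambda_1-\lambda)\xi^2\le f(\bar x)-\tfrac12(\lambda_1-\lambda)\xi^2 .$$
So $f(\hat x)\le f(\bar x)$. Using $f(\hat x)\ge f_\star$ and (2), we also get
$$(\lambda_1-\lambda)\xi^2\le2\Delta,\qquad\|\hat x-x_\star\|_{A_\star}^2\le2\Delta. \tag{9}$$
Because $(A+\lambda_1I)w$ is orthogonal to $w$,
$$G(\hat x)\le\sqrt{2\Delta/\tau}+|\xi|\sqrt{512\,\nu/\tau+(\lambda_1-\lambda)^2}. \tag{10}$$
It remains to bound $\nu\xi^2$ for one of the two choices of $\lambda$.

*Case $\tau\nu\le1$.* Take $\lambda=\lambda_0$. By (8) and (9), $(\lambda_\star-\lambda_1)\xi^2=\|\hat x-y_{\lambda_0}\|_{A_\star}^2\le8\Delta$. Adding the first bound in (9) gives $\nu\xi^2\le10\Delta$. Moreover $(\lambda_1-\lambda_0)^2\le\nu^2\le\nu/\tau$. So (10) gives $G(\hat x)\le(\sqrt2+\sqrt{5130})\sqrt{\Delta/\tau}$.

*Case $\tau\nu>1$.* Take $\lambda=\lambda_1$, and abbreviate $y=y_{\lambda_0}$ and $r=r_{\lambda_0}$. The function $R(\cdot)$ is affine and nondecreasing, and $R(\lambda_0)\ge\|y\|$. Hence, for $s\in[0,1]$,
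$$R(\lambda_0+s\nu)^2-\|y\|^2\ge s^2\big(R(\lambda_\star)^2-\|y\|^2\big).$$
Integrating and using (8) gives $\nu(R(\lambda_\star)^2-\|y\|^2)\le6\Delta$.

Let $p$ be either $y_{\lambda_1}$ or $\hat x$. Then $\|p\|\le R(\lambda_\star)$ and $\|p-x_\star\|_{A_\star}^2\le2\Delta$. Since $\nu y=A_\star(y-x_\star)-r$,
$$\begin{aligned}\nu\|p-y\|^2&=\nu(\|p\|^2-\|y\|^2)-2(p-y)^TA_\star(y-x_\star)+2(p-y)^Tr\\&\le6\Delta+8\Delta+\frac\nu2\|p-y\|^2+\frac{2\|r\|^2}\nu .\end{aligned}$$
The last term is at most $4\Delta/(\tau\nu)\le4\Delta$, so $\nu\|p-y\|^2\le36\Delta$. The triangle inequality now gives $\nu\xi^2\le144\Delta$. By (10), $G(\hat x)\le(\sqrt2+12\sqrt{512})\sqrt{\Delta/\tau}\le273\sqrt{\Delta/\tau}$.

The proofs of the two lemmas below are explicit and use only $\beta$ and the compression of $A$ to $V_{2m+2}$. One can form both candidates and keep the better, so neither $\lambda_\star$ nor $\Delta$ needs to be known. ∎

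### A.1 Proof of Lemma 3.1

Let $n=2m+1$, and let $\psi$ be the polynomial of degree $m$ with $\psi(\sin^2\phi)=\sin(n\phi)/(n\sin\phi)$. Then $\psi(0)=1$. Recall the identity
$$n^2\csc^2(n\phi)=\sum_{j=0}^{n-1}\csc^2(\phi-j\pi/n).$$
For $\phi\in(0,\pi/2]$, some $j\ge1$ in the sum has $|\phi-j\pi/n|\le\pi/n$. So the sum is at least $\csc^2\phi+n^2/\pi^2\ge\csc^2\phi+m^2/4$. Equivalently,
$$(1+m^2s/4)\,\psi(s)^2\le1\qquad\text{for }s\in[0,1].$$

Set $\ell=\lambda+\beta$ and $p_\lambda(z)=(1-z/\ell)\psi(z/\ell)$. On the interval $I_\lambda=[\max\{0,\lambda-\beta\},\,\ell]$ we have $0\le1-z/\ell\le\min\{1,2\beta/\ell\}$. Therefore
$$(1+\tau z)\,p_\lambda(z)^2\le(1+2\beta\tau z/\ell)\,\psi(z/\ell)^2\le1\qquad\text{on }I_\lambda. \tag{11}$$

Let $H=A+\lambda I$ and $\bar r=H\bar x+b\in V_1$. The polynomial $s_\lambda(z)=(1-p_\lambda(z))/z$ has degree $m$. Define
$$y_\lambda=\bar x-s_\lambda(H)\bar r\in V_{m+1}.$$
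This point is continuous in $\lambda$, and $\nabla\mathcal L_\lambda(y_\lambda)=p_\lambda(H)\bar r$.

Let $\tilde H$ be the compression of $H$ to $V_{m+2}$, so that $H^j\bar r=\tilde H^j\bar r$ for $j\le m+1$. Expanding the quadratic gives
$$\mathcal L_\lambda(y_\lambda)+\frac\tau2\|\nabla\mathcal L_\lambda(y_\lambda)\|^2=\mathcal L_\lambda(\bar x)+\frac12\bar r^TF(\tilde H)\bar r,\qquad F(z)=\frac{(1+\tau z)p_\lambda(z)^2-1}{z}.$$
The polynomial $F$ is nonpositive on $I_\lambda$, by (11) and continuity. When $\lambda\ge-\omega$, the spectrum of $\tilde H$ lies in $I_\lambda$. Since $\mathcal L_\lambda(\bar x)\le f(\bar x)$, the claimed inequality follows.

Finally, for $\lambda>\beta$ we have $\|p_\lambda(H)\|\le2\beta/\ell$ and $y_\lambda=p_\lambda(H)\bar x-(I-p_\lambda(H))H^{-1}b$. So $y_\lambda\to0$. ∎

### A.2 Proof of Lemma 3.2

Write $\mu=v^TMv$. For a unit vector $w$, let $\sigma(w)=\min_z\|(M-zI)w\|$, which is the residual in the lemma.

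**Step 1: a bound with a constant loss.** We first find a unit vector $w$ in the stated span with
$$w^TMw\le8\mu,\qquad\sigma(w)^2\le32L\mu/m^2. \tag{12}$$
For $m=1$ take $w=v$, since $\sigma(v)^2\le v^TM^2v\le L\mu$.

For $m\ge2$, put $a=\pi/(2m)$, so that $\tan a\le2/m$. Parametrize $[0,L]$ by $z=\frac L2(1-\cos\phi)$, and define $u(z)\in\mathbb R^{2m-1}$ by
$$u_n(z)=\cos(na)\cos(n\phi),\qquad|n|<m .$$
Its entries are polynomials in $z$ of degree less than $m$. We claim that
$$m/4\le\|u(z)\|^2\le m. \tag{13}$$
The upper bound holds because $\sum_n\cos^2(na)=m$. For the lower bound, write $\|u\|^2=\frac m2+\frac12\sum_n\cos^2(na)\cos(2n\phi)$. Each Dirichlet sum satisfies
$$\sum_{|n|\le k}\cos(2n\phi)=\frac{\sin((2k+1)\phi)}{\sin\phi}\ge-\frac{2k+1}2 .$$
Indeed, by symmetry we may take $\phi\le\pi/2$. The sum is then negative only if $\phi>\pi/(2k+1)$, where $\sin\phi>2/(2k+1)$. The weights $\cos^2(na)$ decrease in $|n|$, so the weighted sum is a nonnegative combination of Dirichlet sums and is at least $-m/2$. This proves (13).

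Let $S$ be the symmetric matrix with $(Su)_n=(u_{n-1}+u_{n+1})/2$, where $u_{\pm m}=0$. Let $Q=\frac L2(I-S/\cos a)$. Since $\cos(ma)=0$, the addition formulas give
$$\big((Q-zI)u(z)\big)_n=-\tfrac L2\tan a\,\sin\phi\,\sin(na)\sin(n\phi).$$
Using $(\frac L2\sin\phi)^2=z(L-z)$ and $\sum_n\sin^2(na)\le m$, we obtain
$$\|(Q-zI)u(z)\|^2\le4Lz/m. \tag{14}$$

Let $(z_j,\zeta_j)$ be orthonormal eigenpairs of $Q$. Put $p_j(z)=\zeta_j^Tu(z)$ and $w_j=p_j(M)v$. Then $\sum_jp_j(z)^2=\|u(z)\|^2$ and $\sum_j(z-z_j)^2p_j(z)^2=\|(Q-zI)u(z)\|^2$. Integrate (13) and (14) against the spectral measure of $v$ to get
$$\sum_j\|w_j\|^2\ge\frac m4,\qquad\sum_j\Big[w_j^TMw_j+\frac{m^2}{4L}\|(M-z_jI)w_j\|^2\Big]\le2m\mu .$$
For some nonzero $w_j$, the bracket is at most $8\mu\|w_j\|^2$. Normalizing that vector gives (12).

**Step 2: removing the factor 8.** Let $U_k=\operatorname{span}\{v,\dots,M^kv\}$, and let $\omega_k$ be the least Rayleigh quotient of $M$ on $U_k$. Set $D(k)=\mu-\omega_k\in[0,\mu]$. Choose $k\in\{1,\dots,m\}$ to minimize $D(k)/k^2$, so that $D(k)/k^2\le\mu/m^2$.

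Let $M'$ be the compression of $M-\omega_kI$ to $U_k$. Then $0\preceq M'\preceq LI$, and $M$ and $M'$ give the same value of $\sigma$ on $U_{k-1}$.

If $k<16$, take $w=v$. Then $\sigma(v)^2\le L\,v^TM'v=LD(k)\le256L\mu/m^2$.

Otherwise let $l=\lfloor k/16\rfloor\ge k/32$, and let the unit vector $v'\in U_{k-l}$ attain $\omega_{k-l}$. The choice of $k$ gives $D(k-l)\ge(1-l/k)^2D(k)$. Hence
$$v'^TM'v'=D(k)-D(k-l)\le\frac{2l}kD(k)\le\frac{D(k)}8 .$$
Apply Step 1 to $M'$ and $v'$, with $l$ in place of $m$. It gives a unit vector $w\in U_{k-1}$ with $w^TMw\le\omega_k+D(k)=\mu$ and
$$\sigma(w)^2\le\frac{64LD(k)}{lk}\le\frac{2^{11}LD(k)}{k^2}\le\frac{2^{11}L\mu}{m^2}.\qquad∎$$

## B Proofs from Section 4

### B.1 Proof of Lemma 4.1

Let $W^2=\|z\|^2+B^2/\delta$. In part 1 we have $r^Tz=0$. In part 2 we may assume $\|r\|\le\eta W/10$, because $\eta W\ge B\sqrt{\eta N}\ge B/\sqrt N$. So in both parts $r^Tz\le\eta W^2/10$.

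**An energy bound.** Let $\Pi=z^TPz$. The definition of $r$ gives $\Pi\le r^Tz+Bz_1+(2\eta-\mu)\|z\|^2$. We have $Bz_1\le\Pi/2+B^2/(2h)$. Also $B^2/h\le\eta W^2/2$, because $\delta\le\eta^{3/2}$. Thus
$$0\le\Pi\le0.7\,\eta W^2+2(2\eta-\mu)\|z\|^2 .$$
If $\mu>3\eta$, the hypothesis gives $W^2\le1.04\|z\|^2$, and the right side is negative. Hence
$$\mu\le3\eta,\qquad\Pi\le5\eta W^2. \tag{15}$$

**A Rellich identity.** Assume from now on that $z_N=0$. Set $z_0=(1-h)z_1+B$. Then, for $1\le n\le N$,
$$r_n=\big(2+\mu-\eta-(n-1)\delta\big)z_n-z_{n-1}-z_{n+1}.$$
Multiply by $z_{n+1}-z_{n-1}$ and sum by parts:
$$\Sigma:=\sum_{n=1}^Nr_n(z_{n+1}-z_{n-1})=E+\delta\sum_{n=1}^{N-1}z_nz_{n+1},\qquad E=(z_0-z_1)^2+(\eta-\mu)z_0z_1 .$$
Expanding the squares in $\Pi$ shows that $\sum_{n\ge1}z_nz_{n+1}\ge\frac12(\|z\|^2-\Pi)$.

To bound $E$, put $F=z_0-z_1$, $X=\sqrt\eta\,z_1$ and $u=1-\mu/\eta\in[-2,1]$. Then $B=F+2X$, and
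$$E=F^2+uX^2+u\sqrt\eta\,XF\ge0.9F^2+(u-0.1)X^2 .$$

- If $\mu\le\eta/2$, then $u\ge1/2$, and Cauchy–Schwarz gives $E\ge B^2/12$.
- Otherwise, $4X^2=(B-F)^2\le3B^2+1.5F^2$ gives $E\ge-2B^2\ge-0.08\,\delta\|z\|^2$.

In both cases $E+\frac12\delta\|z\|^2\ge\delta W^2/12$. With (15) and $\eta\le1/100$, this gives
$$\Sigma\ge\delta W^2\Big(\frac1{12}-\frac1{40}\Big)\ge\frac{\delta W^2}{20}. \tag{16}$$

**Conclusion.** In part 1 with $k<N$, we have $r=-z_ke_{k+1}$. So $\|r\|^2=\Sigma\ge B^2/20$.

In part 2, $F^2\le2B^2+2hz_1^2$, and therefore
$$\sum_{n=1}^N(z_{n+1}-z_{n-1})^2\le2F^2+4(\Pi-hz_1^2)\le4B^2+4\Pi\le25\eta W^2 .$$
Cauchy–Schwarz in (16) now gives $\|r\|\ge\delta W/(100\sqrt\eta)\ge B/(100\sqrt N)$. ∎

### B.2 Proof of Theorem 4.1

Let $\eta=2\gamma/\beta$, $A=T$, $B=\sqrt\delta/10$ and $b=-Be_1$. Use radius $1$ in (P.tr) and weight $\eta$ in (P.cu). Then $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$.

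If a point $z$ has a multiplier $\mu>\eta/2$, then $\|z\|^2\ge1/4=25B^2/\delta$. So Lemma 4.1 applies to every point and each of its multipliers. It gives
$$G(x_k)\ge\frac{\sqrt{\eta/N}}{50}\quad(k<N),\qquad G(x)\ge\frac{\sqrt\eta}{1000N}\quad(x\in\mathcal K_{N-1}).$$
With $k=N$ it gives $\lambda_\star\le3\eta$, so $\|x_\star\|\le3$. Hence $f_\star\ge-B^2/(2h)-9\eta\ge-10\eta$. Replacing $f$ by $\frac\beta4R^2f(\cdot/R)$ yields both numbered claims.

For the last claim we use the resisting oracle [15], building an orthogonal map $U$ as the method runs. After $j$ queries, $U$ is defined on a subspace that contains $b$ and all queries, and it maps that subspace onto $\mathcal K_{2j+1}$. Initially $Ub=b$.

Given a new query $v$, extend the domain by one dimension so that it contains $v$, with image $\mathcal K_{2j+2}$. Extend it by one more dimension, with image $\mathcal K_{2j+3}$. The answer $U^{-1}AUv$ is now determined. After $t$ queries, one further extension sends the output into $\mathcal K_{2t+2}\subseteq\mathcal K_{N-1}$. For any orthogonal completion of $U$, the instance $(U^TAU,b)$ is consistent with all the answers. ∎

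## C Proof of Theorem 5.1, part 2

Let $\zeta>0$ be a small numerical constant. We fix it first and choose $c$ afterwards.

Rescaling the argument and the values of $g$ preserves the method and the ratios $\rho\epsilon/\beta^2$, $\rho\Delta^2/\epsilon^3$ and $\beta\Delta/\epsilon^2$. We may therefore assume $\beta=5$ and $\epsilon=\zeta\rho/40$. By taking $c$ small, we then make $\rho$ and $\rho/\Delta$ as small as we need in terms of $\zeta$. Set
$$\eta=\zeta^2\rho,\qquad N=\lfloor\zeta^2/(25\rho)\rfloor,\qquad\kappa=\zeta\rho/4 .$$
For small $\rho$ we have $\eta\le1/100$, $N\ge\eta^{-1/2}$ and $\delta=\eta/N\ge25\rho^2$. Let $P$ and $T$ be as in Section 4.

### C.1 One slow subproblem

On pairs $s=(a,z)\in\mathbb R\times\mathbb R^N$, consider
$$f(a,z)=-\rho a-\kappa az_1+\tfrac12z^T(T-\rho I)z+\tfrac\rho3\|(a,z)\|^3. \tag{17}$$
Its matrix is tridiagonal with nonzero off-diagonal entries. So, for $0\le k\le N$, the subspace $\mathcal K_{k+1}$ consists of the pairs with $z_n=0$ for $n>k$.

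Let $s=(a,z)$ minimize $f$ on $\mathcal K_{k+1}$, and put $\lambda=\rho\|s\|$. The matrix of (17) is bounded below by $-(\rho+2\eta+\kappa)I\succeq-\frac32\rho I$. The condition $s^T\nabla f(s)=0$ then gives $\|s\|^2\le\frac32\|s\|+1$, so $\|s\|\le2$.

Stationarity in $a$ reads $\lambda a=\rho+\kappa z_1$, so $a>0$. Then $z_1\ge0$, since otherwise replacing $z$ by $-z$ would lower $f$. Thus $a\|s\|\ge1$, which gives
$$1\le\|s\|\le2,\qquad a\ge1/\|s\|\ge1/2 .$$

The gradient in $z$ is $(T+\mu I)z-Be_1$, where $\mu=\lambda-\rho\ge0$ and $B=\kappa a\in[\kappa/2,2\kappa]$. The hypothesis of Lemma 4.1 holds:

- If $\|z\|\le\zeta/2$, then $a\le1+\kappa\|z\|/\rho\le1+\zeta^2/8$. So $\|s\|\le1+\zeta^2/4$ and $\mu\le\eta/4$.
- Otherwise $\|z\|^2>\zeta^2/4=4\kappa^2/\rho^2\ge25B^2/\delta$.

For $k<N$, the lemma gives $\|\nabla f(s)\|\ge\kappa/10=\epsilon$. If $\theta<\zeta/160$, this exceeds $\max\{4\theta\rho,\epsilon/2\}$, so the test (6) fails.

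The standard solver therefore runs $N+1$ steps and returns a global minimizer $s^*=(a^*,z^*)$. This minimizer is unique. A nonzero null vector of the tridiagonal matrix $A_\star$ would have a nonzero first coordinate, whereas $b$ lies in the range of $A_\star$. So $A_\star\succ0$, and (2) gives uniqueness.

With $k=N$ the lemma gives $\mu\le3\eta$, that is, $\|s^*\|\le1+3\zeta^2$. Consequently
$$\|z^*\|^2\le\|s^*\|^2-\|s^*\|^{-2}\le16\zeta^2,\qquad\|(T-\rho I)z^*\|=\|\kappa a^*e_1-\lambda z^*\|\le9\zeta\rho. \tag{18}$$

### C.2 Repeating the subproblem

Let $K=\lfloor\Delta/(4\rho)\rfloor$. For $0\le j\le K$, put $y_j=(ja^*,z^{(j)})$, where $z^{(j)}=0$ for even $j$ and $z^{(j)}=z^*$ for odd $j$.

Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$. It equals $1$ on the ball of radius $1/8$ and vanishes outside the ball of radius $1/4$. Its first three derivatives are bounded independently of dimension. Define a twice differentiable function $\varphi$ by $\varphi(a)=-\rho a$ for $a\le2K$ and $\varphi''(a)=\rho\min\{1,\zeta(a-2K)\}$ for $a\ge2K$. Set
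$$\begin{aligned}g(a,z)={}&\varphi(a)+\tfrac12z^TPz-\tfrac12\chi(\zeta z)\,z^T(P-T+\rho I)z\\&-\sum_{j=0}^{K-1}\chi\big((a,z)-y_j\big)\Big[(T-\rho I)z^{(j)}+(-1)^j\kappa(a-ja^*)e_1\Big]^T\big(z-z^{(j)}\big).\end{aligned}$$

We check Assumption A, with implied constants independent of $\zeta$. The third term is a quadratic form of norm at most $2\rho$, cut off at scale $1/\zeta$. Its values, second derivatives and third derivatives are $O(\rho/\zeta^2)$, $O(\rho)$ and $O(\zeta\rho)$, respectively.

Since $a^*\ge1/2$, the supports of the summands in the last term have disjoint interiors. By (18), each summand and its first three derivatives are $O(\zeta\rho)$.

It follows that $\nabla^2g$ is $O(\zeta\rho)$-Lipschitz, hence $\rho$-Lipschitz once $\zeta$ is small. For small $c$ we also have
$$\|\nabla^2g\|\le4+O(\rho)\le5,\qquad g(y_0)-\inf g\le2\rho K+O(\rho/\zeta^2)\le\Delta .$$

For $j<K$, direct differentiation gives $\nabla g(y_j)=(-\rho,0)$, whose norm exceeds $\epsilon$. The cubic model at $y_j$ is (17) when $j$ is even. When $j$ is odd, it is (17) composed with the reflection $z\mapsto-z$. The standard solver therefore returns $(a^*,(-1)^jz^*)=y_{j+1}-y_j$, after $N+1$ products. The total number of products is at least
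$$K(N+1)=\Omega(1)\,\zeta^2\Delta/\rho^2=\Omega(1)\,\zeta^4\beta\Delta/\epsilon^2 .$$
Since $\zeta$ is a numerical constant, this proves the claim. ∎
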